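\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\allowdisplaybreaks

\title{A Short Proof for Besicovitch Pseudo Almost Periodic Solutions of Delayed Stochastic Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Cao and Li recently gave conditions under which a delayed stochastic neural network has a $p$-th Besicovitch $(\mu,\nu)$-pseudo almost periodic solution in distribution, $p\ge2$. This paper derives their theorem, and the accompanying exponential stability, from one contraction estimate in a weighted supremum norm. We assume bounded Besicovitch pseudo almost periodic coefficients, self-feedback bounded away from zero, Lipschitz activations, their two conditions on the measures, and a single smallness condition that is weaker than the first of theirs. Uniqueness holds among all solutions with bounded $p$-th moments. Their other smallness conditions are not needed, and the delays may themselves be bounded, nonsmooth and pseudo almost periodic.
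\end{abstract}

\noindent\textbf{Key words:} Besicovitch almost periodicity; pseudo almost periodicity in distribution; delayed stochastic neural networks; exponential stability

\section{Introduction}

Bohr's almost periodic functions \cite{bohr} have been generalized in two directions that concern us here. Besicovitch \cite{bes} measured translates by a mean in place of a supremum. The pseudo almost periodic theory allows a perturbation whose average vanishes, possibly with respect to one or two weights or measures \cite{bce,dia}. For stochastic differential equations (SDEs) these notions should be applied to laws, since simple equations with almost periodic coefficients have no nontrivial mean square almost periodic solution \cite{mr}. Solutions that are almost periodic, or pseudo almost automorphic, in distribution were obtained for semilinear SDEs in \cite{kmr,bed}.

Li, Cao and Li \cite{lcl} combined the two directions. Their main result, \cite[Theorem 4.3]{lcl}, gives a Besicovitch $(\mu,\nu)$-pseudo almost periodic solution in distribution for a stochastic neural network (NN) with delays. Its proof estimates an eleven-term decomposition for the almost periodic part and a second one for the remainder. It treats $p=2$ and $p>2$ separately, changes variables in the delayed terms, and ends with a Gronwall lemma. For stability, \cite[Theorem 4.4]{lcl}, the reader is referred to an earlier argument. A similar scheme is applied to almost automorphy in \cite{lc}.

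The purpose of this paper is to replace those computations by one inequality. Collect all coefficients and delays in a vector function $a$ with values in a fixed box. If the activations are Lipschitz and the box satisfies the smallness condition $(H_3^*)$ below, there is a unique solution $x^a$ with bounded $p$-th moments, and any two such vector functions satisfy
\begin{equation}\label{intro}
E|x^a(t)-x^b(t)|_0^p\le K\int_0^\infty e^{-2\lambda s}\,|a(t-s)-b(t-s)|_0\,\dd s .
\end{equation}
Comparing the almost periodic part of $a$ with its translates gives almost periodicity in distribution. Comparing it with $a$ gives the remainder. The contraction estimate behind \eqref{intro} also gives existence and stability.

Three choices keep the proof short. First, we estimate at each fixed time in a weighted supremum norm and average only at the end, so a delay costs just a constant factor. Second, we treat a change of coefficients as a forcing term, so two exponential kernels are never compared. Third, we truncate the almost periodic part of $a$ to the box that contains $a$, so it needs no hypotheses of its own. As a result, conditions $(H_4)$--$(H_6)$ of \cite{lcl} and the bounds on the derivatives of the delays are not used.

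Several ingredients are known. The closest in spirit is the work of Cheban and Liu \cite{cl}, who transfer recurrence from continuous coefficients to the bounded solution of a semilinear SDE without delay by continuous dependence. Inequality \eqref{intro} is a form of the fading memory property of Boyd and Chua \cite{bc}, and exponentially weighted norms go back to Bielecki \cite{bie}. Shifting the Brownian motion, and comparing with the equation that keeps only the recurrent part of the coefficients, are standard devices \cite{kmr,bed} that are also used in \cite{lcl}. Our contribution is to combine them through \eqref{intro} and the truncation. We also cover the case in which only $\mu$ satisfies the translation condition $(A_2)$. No lemma of \cite{lcl} is used.

Section 2 contains two classical lemmas and the model. Section 3 recalls the function classes and studies averages of the right side of \eqref{intro}. Section 4 proves the main results. An example follows in Section 5, and Section 6 concludes.

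\section{Preliminaries and model description}

Fix $p\ge2$. For a vector $x$ of any finite dimension, let $|x|_0=\max_i|x_i|$. For a random vector $X$ in $\R^n$, let $\|X\|=\max_i\|X_i\|_p$, where $\|X_i\|_p=(E|X_i|^p)^{1/p}$. Then $\|X\|^p\le E|X|_0^p\le n\|X\|^p$. A process $x$ on $\R$ is called \emph{bounded} if $\sup_t\|x(t)\|<\infty$.

Write $u_\tau=u(\cdot+\tau)$ and
\[
\overline m(u)=\limsup_{l\to\infty}\frac1{2l}\int_{-l}^l|u(t)|\,\dd t,\qquad \|u\|_{B^p}=\overline m(|u|^p)^{1/p}.
\]
Both quantities are translation invariant, and $\overline m(u)\le\|u\|_{B^p}$. A set $S\subset\R$ has \emph{density zero} if $\overline m(1_S)=0$. It is \emph{relatively dense} if it meets every interval of some fixed length.

\begin{definition}
A locally $p$-integrable function $u:\R\to\R$ belongs to $B^p_{AP}$ if $\|u\|_{B^p}<\infty$, $\|u_\tau-u\|_{B^p}\to0$ as $\tau\to0$, and $\{\tau:\|u_\tau-u\|_{B^p}<\varepsilon\}$ is relatively dense for every $\varepsilon>0$.
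\end{definition}

We write $d_{BL}(X,Y)$ for the bounded Lipschitz distance between the laws of $X$ and $Y$. It is the supremum of $|E\phi(X)-E\phi(Y)|$ over the $1$-Lipschitz functions $\phi$ on $(\R^n,|\cdot|_0)$ with $|\phi|\le1$. Thus
\begin{equation}\label{bl}
d_{BL}(X,Y)\le2,\qquad d_{BL}^p(X,Y)\le E|X-Y|_0^p .
\end{equation}

\begin{definition}
A process $X:\R\to\mathcal L^p(\Omega,\R^n)$ belongs to $DB^p_{AP}$ if, for every $\varepsilon>0$, the set of $\tau$ with $\overline m\big(d_{BL}^p(X(\cdot+\tau),X(\cdot))\big)<\varepsilon$ is relatively dense.
\end{definition}

\begin{lemma}\label{common}
For finitely many functions in $B^p_{AP}$ and any $\varepsilon>0$, the set of $\tau$ such that each of them satisfies $\|u_\tau-u\|_{B^p}<\varepsilon$ is relatively dense.
\end{lemma}
\begin{proof}
Since $\|u_{t+\tau}-u_t\|_{B^p}=\|u_\tau-u\|_{B^p}$, the map $t\mapsto u_t$ is Bohr almost periodic with values in the Banach space obtained from $\|\cdot\|_{B^p}$ by quotient and completion. Finitely many Bohr almost periodic functions with values in a Banach space have a relatively dense set of common $\varepsilon$-almost periods \cite{ap}.
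\end{proof}

Let $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\in\R},P)$ satisfy the usual conditions. Let $w$ be a two-sided $n$-dimensional Brownian motion such that, for $s<t$, the increment $w(t)-w(s)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_s$. The stochastic part of the next inequality is due to Zakai \cite{zak}.

\begin{lemma}\label{mom}
Let $-\infty\le t_0\le t$, and let $u,v_1,\dots,v_n$ be progressively measurable. Whenever the right side is finite,
\[
\Big\|\int_{t_0}^t\Big(u\,\dd s+\sum_jv_j\,\dd w_j\Big)\Big\|_p\le\int_{t_0}^t\|u\|_p\,\dd s+\Big((p-1)\int_{t_0}^t\sum_j\|v_j\|_p^2\,\dd s\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Minkowski's inequality handles $u$. For finite $t_0$, let $Z$ be the stochastic integral, stopped when its modulus reaches a given level. Put $\varphi(s)=E|Z(s)|^p$ and $\sigma=\sum_j\|v_j\|_p^2$. It\^o's formula and H\"older's inequality give $\varphi'\le\frac{p(p-1)}2\varphi^{1-2/p}\sigma$. Hence $((\varepsilon+\varphi)^{2/p})'\le(p-1)\sigma$ for $\varepsilon>0$. Integrate, let $\varepsilon\to0$, and remove the stopping by Fatou's lemma. The case $t_0=-\infty$ follows by taking limits.
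\end{proof}

The network of \cite{lcl} is
\begin{equation}\label{e1}
\dd x_i(t)=\big[-k_i(t)x_i(t)+\Theta_i(t,x)\big]\dd t+\sum_{j=1}^n\Xi_{ij}(t,x)\,\dd w_j(t),\qquad i=1,\dots,n,
\end{equation}
where
\begin{align*}
\Theta_i(t,x)&=\sum_{j=1}^nc_{ij}(t)f_j(x_j(t))+\sum_{j=1}^nd_{ij}(t)g_j\big(x_j(t-\eta_{ij}(t))\big)+I_i(t),\\
\Xi_{ij}(t,x)&=U_{ij}(t)\,\delta_j\big(x_j(t-r_{ij}(t))\big).
\end{align*}
Here $k_i$ is the self-feedback, $c_{ij},d_{ij},U_{ij}$ are weights, $I_i$ is an input, $f_j,g_j,\delta_j$ are activations, and the delays $\eta_{ij},r_{ij}$ take values in $[0,\rho]$.

Solutions are taken in their continuous versions. By It\^o's product rule, \eqref{e1} is equivalent to the mild form used in \cite{lcl}: for $t\ge t_0$,
\begin{equation}\label{mild}
x_i(t)=e^{-\int_{t_0}^tk_i}x_i(t_0)+\int_{t_0}^te^{-\int_s^tk_i}\Big(\Theta_i(s,x)\,\dd s+\sum_j\Xi_{ij}(s,x)\,\dd w_j(s)\Big).
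\end{equation}
An initial value is a bounded $\mathcal F_0$-measurable random element of $C([-\rho,0],\R^n)$. For bounded coefficients and Lipschitz activations, the solution with such an initial value has $p$-th moments bounded on compact intervals \cite[Chapter 5]{mao}.

\section{Besicovitch pseudo almost periodic stochastic processes}

Let $\mu,\nu$ be positive measures on the Lebesgue $\sigma$-field of $\R$ that are finite on bounded intervals and have infinite total mass. Put $N(h)=\nu([-h,h])$. The conditions on measures in \cite{lcl} are the following.
\begin{itemize}
\item[$(A_1)$] $\limsup_{h\to\infty}\mu([-h,h])/N(h)<\infty$.
\item[$(A_2)$] For each $s\in\R$ there are $\zeta>0$ and a bounded interval $\mathcal J$ such that $\mu(A+s)\le\zeta\mu(A)$ for all measurable $A$ disjoint from $\mathcal J$.
\end{itemize}
Applying $(A_2)$ with $s=1$ to $(h-1,h]$ and with $s=-1$ to $[-h,-h+1)$ shows that
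\begin{equation}\label{grow}
\mu([-h-1,h+1])=O\big(\mu([-h,h])\big)\qquad(h\to\infty).
\end{equation}
In particular, $\mu([-h,h])$ grows at most exponentially.

For $r\ge1$, let $\mathcal O^r$ be the class of locally $r$-integrable functions $u$ with
\[
\int_{[-h,h]}|u|^r\,\dd\mu=o(N(h))\qquad(h\to\infty).
\]
A locally $p$-integrable process $X$ belongs to $\mathcal O_M^p$ if $E|X(\cdot)|_0^p\in\mathcal O^1$, and to $\mathcal O_D^p$ if $d_{BL}^p(X(\cdot),0)\in\mathcal O^1$. By \eqref{bl}, $\mathcal O_M^p\subset\mathcal O_D^p$.

\begin{definition}[\cite{lcl}]
Set $B^p_{PAP}=B^p_{AP}+\mathcal O^p$ and $DB^p_{PAP}=DB^p_{AP}+\mathcal O_D^p$. The processes in $DB^p_{PAP}$ are called $p$-th Besicovitch $(\mu,\nu)$-pseudo almost periodic in distribution.
\end{definition}

For the rest of this section, $\gamma>0$ is fixed, $\Delta\ge0$ is a bounded Borel function, and
\[
R\Delta(t)=\int_0^\infty e^{-\gamma s}\Delta(t-s)\,\dd s .
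\]
Part (ii) of the next lemma is the usual invariance under convolution; compare \cite{bce,dia}.

\begin{lemma}\label{avg}
\emph{(i)} $\overline m(R\Delta)\le\overline m(\Delta)/\gamma$.

\emph{(ii)} Suppose that $(A_1)$ holds and that both $\mu$ and $\nu$ satisfy $(A_2)$. If $\Delta\in\mathcal O^p$, then $R\Delta\in\mathcal O^1$.
\end{lemma}
\begin{proof}
Part (i) follows from Fubini's theorem, the reverse Fatou lemma and the translation invariance of $\overline m$.

For (ii), the inequality $\Delta\le\varepsilon+\varepsilon^{1-p}\Delta^p$ and $(A_1)$ give $\Delta\in\mathcal O^1$. Hence
\[
J(h):=1+\int_{[-h,h]}\Delta\,\dd\mu=o(N(h)).
\]
Fix $h_0>0$ with $N(h_0)>0$. For $h\ge h_0$ and $s\ge0$, put
\begin{gather*}
\psi_s(h)=\frac1{N(h)}\int_{[-h,h]}\Delta(t-s)\,\dd\mu(t),\\
\psi(h)=\frac1{N(h)}\int_{[-h,h]}R\Delta\,\dd\mu=\int_0^\infty e^{-\gamma s}\psi_s(h)\,\dd s .
\end{gather*}
By $(A_1)$, $\psi_s(h)$ is bounded uniformly in $s$ and $h$. By $(A_2)$ for $\mu$, the integral defining $\psi_s$ is at most $\mu(\mathcal J+s)\sup\Delta+\zeta J(h+s)$. So there is a constant $K_s$ with
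\begin{equation}\label{psi}
\psi_s(h)\le K_s\,J(h+s)/N(h).
\end{equation}
Now \eqref{grow} for $\nu$ gives $N(h+s)=O(N(h))$. Therefore $\psi_s(h)\to0$ for each $s$, and $\psi(h)\to0$ by dominated convergence.
\end{proof}

Condition $(A_2)$ is written in \cite{lcl} for $\mu$, and it may or may not be read as applying to $\nu$ too. The next lemma is needed only if it does not.

\begin{lemma}\label{exc}
Suppose that $(A_1)$ holds and that $\mu$ satisfies $(A_2)$. If $\Delta\in\mathcal O^p$, there is a Borel set $S$ of density zero such that $1_{\R\setminus S}R\Delta\in\mathcal O^1$.
\end{lemma}
\begin{proof}
The preceding proof is valid up to \eqref{psi}. The function $J\ge1$ is nondecreasing and grows at most exponentially. Hence, for fixed $s$,
\[
\int_0^H\log\frac{J(h+s)}{J(h)}\,\dd h\le s\log J(H+s)=O(H).
\]
By Markov's inequality, the set of $h$ with $J(h+s)>LJ(h)$ has upper density $O(1/\log L)$ for $L>1$. Outside this set, $\psi_s(h)\le K_sLJ(h)/N(h)\to0$. Since $\psi_s$ is bounded and $L$ is arbitrary, $\frac1H\int_{h_0}^H\psi_s\to0$. Dominated convergence gives $\frac1H\int_{h_0}^H\psi\to0$.

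We now use the argument of Koopman and von Neumann \cite{kvn}. Choose $h_0<H_1<H_2<\cdots\to\infty$ such that $\{h\in[h_0,H]:\psi(h)>1/j\}$ has length at most $H/j$ whenever $H\ge H_j$. Then
\[
S_0=\bigcup_j\{h\in[H_j,H_{j+1}):\psi(h)>1/j\}
\]
has density zero, and $\psi(h)\to0$ outside $S_0$. Let $S=S_0\cup(-S_0)$. The set $[-h,h]\setminus S$ is covered by the nested intervals $[-h',h']$ with $h'\in[h_0,h]\setminus S_0$. Since $N$ is nondecreasing and unbounded,
\[
\int_{[-h,h]\setminus S}R\Delta\,\dd\mu\le\sup_{h'\in[h_0,h]\setminus S_0}\psi(h')N(h')=o(N(h)).\qedhere
\]
\end{proof}

\section{Besicovitch pseudo almost periodic solutions in distribution}

Let $k_i^-=\inf k_i$ and $k^-=\min_ik_i^-$. A superscript $+$ denotes the essential supremum of the modulus. Our hypotheses are as follows.
\begin{itemize}
\item[$(H_1^*)$] The functions $k_i,c_{ij},d_{ij},U_{ij},I_i,\eta_{ij},r_{ij}$ belong to $B^p_{PAP}\cap\mathcal L^\infty$. Moreover, $k^->0$ and $0\le\eta_{ij},r_{ij}\le\rho$.
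\item[$(H_2)$] The functions $f_j,g_j,\delta_j$ vanish at $0$ and are Lipschitz, with constants $L_j^f,L_j^g,L_j^\delta$.
\item[$(H_3^*)$] $\kappa(0)<1$, where for $0\le\lambda<k^-$
\begin{gather*}
\kappa(\lambda)=e^{\lambda\rho}\max_i\bigg\{\frac{\alpha_i}{k_i^--\lambda}+\beta_i\sqrt{\frac{p-1}{2(k_i^--\lambda)}}\bigg\},\\
\alpha_i=\sum_j\big(c_{ij}^+L_j^f+d_{ij}^+L_j^g\big),\qquad\beta_i=\Big(\sum_j(U_{ij}^+L_j^\delta)^2\Big)^{1/2}.
\end{gather*}
\end{itemize}

\begin{lemma}\label{hyp}
Conditions $(H_1)$--$(H_3)$ of \cite{lcl} imply $(H_1^*)$, $(H_2)$ and $\kappa(0)<1/2$.
\end{lemma}
\begin{proof}
Condition $(H_2)$ is the same. Condition $(H_1)$ there (in which the symbol $a_i$ stands for $k_i$) requires $(H_1^*)$ of the coefficients and requires the delays to be nonnegative and Bohr almost periodic. Such delays are bounded and lie in $B^p_{AP}$.

Let $1/p+1/q=1$ and $\mathsf c_i=(\sum_j(c_{ij}^+)^q)^{1/q}(\sum_j(L_j^f)^p)^{1/p}$. Define $\mathsf d_i$ and $\mathsf u_i$ in the same way from $(d_{ij}^+,L_j^g)$ and $(U_{ij}^+,L_j^\delta)$. Then $(H_3)$ of \cite{lcl} reads
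\begin{equation}\label{F}
F:=3^{p-1}\max_i\bigg\{\frac{\mathsf c_i^p+\mathsf d_i^p}{(k_i^-)^p}+\frac{\Gamma_p\,\mathsf u_i^p}{(2k_i^-)^{p/2}}\bigg\}<2^{-p},
\end{equation}
where $\Gamma_2=1$ and, for $p>2$,
\[
\Gamma_p=\frac4p\,(p-2)^{(p-2)/2}\Big(\frac{p^{p+1}}{2(p-1)^{p-1}}\Big)^{p/2}.
\]
The last bracket is at least $p^2/2\ge2(p-1)$. Also $(p-2)^{(p-2)/2}\ge e^{-1/(2e)}>1/2$ and $2^{p/2}\ge p/2$. Thus $\Gamma_p\ge(p-1)^{p/2}$ for all $p\ge2$. H\"older's inequality gives $\alpha_i\le\mathsf c_i+\mathsf d_i$ and $\beta_i\le\mathsf u_i$. By convexity, $\kappa(0)^p\le F$.
\end{proof}

Let $Q$ be the compact box of vectors $(k_i,c_{ij},d_{ij},U_{ij},I_i,\eta_{ij},r_{ij})_{i,j}$ defined by
\begin{gather*}
k_i^-\le k_i\le k_i^+,\qquad 0\le\eta_{ij},r_{ij}\le\rho,\\
|c_{ij}|\le c_{ij}^+,\qquad|d_{ij}|\le d_{ij}^+,\qquad|U_{ij}|\le U_{ij}^+,\qquad|I_i|\le I_i^+ .
\end{gather*}
Let $\mathcal A$ be the set of all Borel maps $\R\to Q$. Each $a\in\mathcal A$ defines a system of the form \eqref{e1}, which we call \emph{system $a$}, with terms $\Theta_i^a$ and $\Xi_{ij}^a$. These terms are progressively measurable when $x$ is, because the delays are Borel and nonnegative. Below, $K$ denotes constants that may change from line to line but do not depend on time or on the choice of elements of $\mathcal A$.

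For $t_0\in[-\infty,\infty)$, let $(\Phi_ax)_i(t)$ be the integral in \eqref{mild} for system $a$. For $0\le\lambda<k^-$, put
\[
[z]_t=\sup\{e^{\lambda s}\|z(s)\|:s\in\R,\ t_0-\rho\le s\le t\}.
\]
The values of $t_0$ and $\lambda$ will be specified at each use.

\begin{lemma}\label{contr}
Assume $(H_2)$. Let $a\in\mathcal A$ and $t\ge t_0$, and let $x,y$ be progressively measurable with $[x]_t,[y]_t<\infty$. Then
\[
e^{\lambda t}\|\Phi_ax(t)-\Phi_ay(t)\|\le\kappa(\lambda)\,[x-y]_t .
\]
\end{lemma}
\begin{proof}
Let $m=e^{\lambda\rho}[x-y]_t$. For $t_0\le s\le t$, we have $\|x-y\|\le me^{-\lambda s}$ on $[s-\rho,s]$. Hence
\begin{gather*}
\|\Theta_i^a(s,x)-\Theta_i^a(s,y)\|_p\le\alpha_ime^{-\lambda s},\\
\sum_j\|\Xi_{ij}^a(s,x)-\Xi_{ij}^a(s,y)\|_p^2\le\beta_i^2m^2e^{-2\lambda s}.
\end{gather*}
Apply Lemma \ref{mom}, use $e^{-\int_s^tk_i}\le e^{-k_i^-(t-s)}$, and integrate the exponentials.
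\end{proof}

\begin{theorem}\label{exist}
Assume $(H_2)$ and $(H_3^*)$. For each $a\in\mathcal A$, system $a$ has exactly one bounded solution $x^a$ on $\R$. It satisfies
\begin{equation}\label{hold}
\|x^a(t)\|\le K,\qquad\|x^a(t)-x^a(s)\|\le K|t-s|^{1/2}.
\end{equation}
For all $t$ and $\tau$, the vectors $x^a(t+\tau)$ and $x^{a_\tau}(t)$ have the same law.
\end{theorem}
\begin{proof}
Take $t_0=-\infty$ and $\lambda=0$. The bounded progressively measurable processes, identified up to modification, form a Banach space with norm $\sup_t\|x(t)\|$. We have $\|\Phi_a0(t)\|\le\max_iI_i^+/k_i^-$. By Lemma \ref{contr}, $\Phi_a$ is a contraction of this space with constant $\kappa(0)$. Its fixed point $x^a$ therefore satisfies the first bound in \eqref{hold}.

Splitting the integral at a finite time shows that a fixed point satisfies \eqref{mild}. Conversely, letting $t_0\to-\infty$ in \eqref{mild} shows that a bounded solution is a fixed point.

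Along $x^a$, the drift and diffusion in \eqref{e1} are bounded in $\mathcal L^p$ by $K$. So Lemma \ref{mom} gives the second bound in \eqref{hold} for $|t-s|\le1$. For $|t-s|>1$ it follows from the first.

Finally, $x^a(\cdot+\tau)$ is the bounded solution of system $a_\tau$ driven by $w(\cdot+\tau)-w(\tau)$, with filtration $\{\mathcal F_{t+\tau}\}$. The law of a bounded solution does not depend on which Brownian motion drives it. Indeed, the solution is the limit of the Picard iterates starting at $0$. Each iterate is formed from the previous one by Borel maps, Lebesgue integrals and It\^o integrals. By induction, its joint law with the increments of the noise is the same for every Brownian motion.
\end{proof}

Since $\kappa$ is continuous, we can now fix $\lambda\in(0,k^-)$ with $\kappa(\lambda)<1$. Let $R$ be the operator of Section 3 with $\gamma=2\lambda$.

\begin{theorem}\label{comp}
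Assume $(H_2)$ and $(H_3^*)$. For all $a,b\in\mathcal A$ and $t\in\R$,
\[
E|x^a(t)-x^b(t)|_0^p\le K\,R\big(|a-b|_0\big)(t).
\]
\end{theorem}
\begin{proof}
Put $\Delta=|a-b|_0$, $y=x^b$ and $z=x^a-y$. Let $k_i$ and $\tilde k_i$ be the self-feedback entries of $a$ and $b$. Then $y$ solves system $a$ with the additional forcing $u_i\,\dd t+\sum_jv_{ij}\,\dd w_j$, where
\[
u_i=(k_i-\tilde k_i)y_i+\Theta_i^b(\cdot,y)-\Theta_i^a(\cdot,y),\qquad v_{ij}=\Xi_{ij}^b(\cdot,y)-\Xi_{ij}^a(\cdot,y).
\]
By \eqref{hold} and $(H_2)$, changing one coefficient from its value in $a$ to its value in $b$ costs at most $K\Delta$ in $\mathcal L^p$. Changing one delay costs at most $K\Delta^{1/2}$. Since $\Delta$ is bounded,
\[
\|u_i(s)\|_p+\|v_{ij}(s)\|_p\le K\Delta(s)^{1/2}.
\]
Variation of constants, with $t_0\to-\infty$, gives
\[
(y-\Phi_ay)_i(t)=\int_{-\infty}^te^{-\int_s^tk_i}\Big(u_i\,\dd s+\sum_jv_{ij}\,\dd w_j\Big).
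\]
By Lemma \ref{mom}, the Cauchy--Schwarz inequality and $\lambda<k^-$,
\[
e^{\lambda t}\|y(t)-\Phi_ay(t)\|\le KD(t),\qquad D(t):=\Big(\int_{-\infty}^te^{2\lambda s}\Delta(s)\,\dd s\Big)^{1/2}.
\]
Since $z=(\Phi_ax^a-\Phi_ay)+(\Phi_ay-y)$, Lemma \ref{contr} yields
\[
e^{\lambda t}\|z(t)\|\le\kappa(\lambda)[z]_t+KD(t).
\]
The right side is nondecreasing in $t$, so it also bounds $[z]_t$. As $[z]_t$ is finite and $\kappa(\lambda)<1$, we obtain $[z]_t\le KD(t)$. Thus $\|z(t)\|^2\le Ke^{-2\lambda t}D(t)^2=KR\Delta(t)$. Finally, $z$ is bounded and $p\ge2$, so $E|z(t)|_0^p\le n\|z(t)\|^p\le K\|z(t)\|^2$.
\end{proof}

The main theorem follows by applying Theorem \ref{comp} twice.

\begin{theorem}\label{main}
Let $p\ge2$. Assume $(A_1)$, $(A_2)$ for $\mu$, $(H_1^*)$, $(H_2)$ and $(H_3^*)$. Then system \eqref{e1} has exactly one bounded solution $x$ on $\R$, and $x$ is $p$-th Besicovitch $(\mu,\nu)$-pseudo almost periodic in distribution. More precisely, $x\in DB^p_{AP}+\mathcal O_M^p$.
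\end{theorem}
\begin{proof}
Let $a$ be the vector of coefficients and delays of \eqref{e1}. By $(H_1^*)$, there is a vector function $a^1$ with entries in $B^p_{AP}$ such that $|a-a^1|_0\in\mathcal O^p$. After redefining both $a$ and $a^1$ to be one fixed point of $Q$ on a suitable Lebesgue null set, we may assume that $a\in\mathcal A$ and that $a^1$ is Borel. This changes neither the system nor any Besicovitch seminorm, and it does not increase $|a-a^1|_0$. Theorem \ref{exist} gives the unique bounded solution $x=x^a$.

Let $\Pi$ be the coordinatewise truncation onto $Q$, and put $b=\Pi a^1\in\mathcal A$. The map $\Pi$ is $1$-Lipschitz and $\Pi a=a$. Hence
\begin{equation}\label{trunc}
|b_\tau-b|_0\le|a^1_\tau-a^1|_0,\qquad|a-b|_0\le|a-a^1|_0 .
\end{equation}
Set $y=x^b$ and $z=x-y$.

By Theorem \ref{exist}, \eqref{bl} and Theorem \ref{comp},
\[
d_{BL}^p\big(y(t+\tau),y(t)\big)=d_{BL}^p\big(x^{b_\tau}(t),x^b(t)\big)\le KR\big(|b_\tau-b|_0\big)(t).
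\]
By Lemma \ref{avg}(i) and \eqref{trunc}, the upper mean of the right side is at most $K\sum_u\|u_\tau-u\|_{B^p}$, where $u$ runs over the entries of $a^1$. Lemma \ref{common} now gives $y\in DB^p_{AP}$.

Next, Theorem \ref{comp} gives $E|z(t)|_0^p\le KR\Delta(t)$, where $\Delta=|a-b|_0$ lies in $\mathcal O^p$ by \eqref{trunc}. If $\nu$ also satisfies $(A_2)$, then $z\in\mathcal O_M^p$ by Lemma \ref{avg}(ii), and $x=y+z$ is the required decomposition.

Otherwise, take $S$ from Lemma \ref{exc} and write
\[
x=(y+1_Sz)+1_{\R\setminus S}\,z .
\]
The second summand lies in $\mathcal O_M^p$. The first equals $y$ outside a set of density zero. Since $d_{BL}\le2$, it lies in $DB^p_{AP}$.
\end{proof}

\begin{theorem}\label{stab}
Under the assumptions of Theorem \ref{main}, let $\phi$ be the restriction of $x$ to $[-\rho,0]$, and let $x^*$ be the solution of \eqref{e1} with any initial value $\phi^*$. Then, for $t\ge0$,
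\[
E|x(t)-x^*(t)|_0^p\le\frac{n\,e^{-p\lambda t}}{(1-\kappa(\lambda))^p}\,\max_i\sup_{s\in[-\rho,0]}E|\phi_i(s)-\phi_i^*(s)|^p .
\]
\end{theorem}
\begin{proof}
Take $t_0=0$ and $z=x-x^*$. By \eqref{mild} and Lemma \ref{contr},
\[
e^{\lambda t}\|z(t)\|\le[z]_0+\kappa(\lambda)[z]_t\qquad(t\ge0).
\]
The right side is finite, nondecreasing in $t$ and at least $[z]_0$, so it bounds $[z]_t$. Hence $[z]_t\le[z]_0/(1-\kappa(\lambda))$. Take $p$-th powers and use $E|z(t)|_0^p\le n\|z(t)\|^p$.
\end{proof}

\begin{remark}
By Lemma \ref{hyp}, Theorems \ref{main} and \ref{stab} contain Theorems 4.3 and 4.4 of \cite{lcl}, under either reading of $(A_2)$. (We disregard a stray factor $a_i(t)$ in the initial distance printed there.) The uniqueness proved in \cite{lcl} is uniqueness in a ball of bounded processes, whereas Theorem \ref{main} gives it among all bounded solutions. Some such restriction is necessary. For example, let $\mu$ be Lebesgue measure and $\dd\nu=(1+t^2)\,\dd t$. Since $d_{BL}\le2$, every solution $Ce^{-t}$ of $\dd x=-x\,\dd t$ lies in $\mathcal O_D^p$, and hence in $DB^p_{PAP}$.
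\end{remark}

\section{An example}

Let $n=p=2$, and let $\mu=\nu$ have density $\min\{e^t,1\}$. Then $(A_1)$ holds, and $(A_2)$ holds with $\zeta=e^{|s|}$. The function $\chi(t)=1_{(-\infty,0]}(t)\sin^2(t^2)$ lies in $\mathcal O^2$, because $\mu((-\infty,0])=1$. For $i,j=1,2$, take $f_j=g_j=\delta_j=\tanh$ and
\begin{gather*}
k_i(t)=2+\operatorname{sign}(\sin\sqrt2t)+\chi(t),\qquad I_i(t)=\cos\sqrt5t+\chi(t),\\
c_{ij}(t)=0.1\cos\sqrt3t,\qquad d_{ij}(t)=0.1\sin t,\qquad U_{ij}(t)=0.5\cos t,\\
\eta_{ij}(t)=r_{ij}(t)=|\sin3t|+\chi(t).
\end{gather*}
Bounded measurable periodic functions belong to $B^2_{AP}$, so $(H_1^*)$ holds with $\rho=2$. All Lipschitz constants equal $1$, and $k_i^-=1$, $\alpha_i=0.4$, $\beta_i=\sqrt{1/2}$. Hence $\kappa(0)=0.4+0.5=0.9$.

By Theorems \ref{main} and \ref{stab}, the network has a unique bounded solution. This solution lies in $DB^2_{PAP}$ and is globally exponentially stable in mean square. The hypotheses of \cite{lcl} fail here: the constant in \eqref{F} is $F=1.74>1/4$, and the delays are neither differentiable nor Bohr almost periodic.

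\section{Conclusion}

For bounded coefficients and Lipschitz activations with $\kappa(0)<1$, the bounded solution of \eqref{e1} depends on the past of its coefficients through an exponentially decaying average. When the coefficients are Besicovitch pseudo almost periodic and $(A_1)$, $(A_2)$ hold, the solution inherits this property in distribution by averaging that one inequality. Existence, uniqueness and stability come from the same contraction estimate. We do not claim that the condition $\kappa(0)<1$ is necessary. As in \cite{lcl}, almost periodicity in distribution refers to the laws at single times.

\begin{thebibliography}{99}

\bibitem{bohr} H. Bohr, Zur Theorie der fastperiodischen Funktionen I, Acta Math. 45 (1925) 29--127.

\bibitem{bes} A. S. Besicovitch, On generalized almost periodic functions, Proc. Lond. Math. Soc. 25 (1926) 495--512.

\bibitem{bce} J. Blot, P. Cieutat, K. Ezzinbi, Measure theory and pseudo almost automorphic functions: New developments and applications, Nonlinear Anal. 75 (2012) 2426--2447.

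\bibitem{dia} T. Diagana, Doubly-weighted pseudo-almost periodic functions, arXiv:1012.3043.

\bibitem{mr} O. Mellah, P. Raynaud de Fitte, Counterexamples to mean square almost periodicity of the solutions of some SDEs with almost periodic coefficients, arXiv:1208.6384.

\bibitem{kmr} M. Kamenskii, O. Mellah, P. Raynaud de Fitte, Weak averaging of semilinear stochastic differential equations with almost periodic coefficients, J. Math. Anal. Appl. 427 (2015) 336--364.

\bibitem{bed} F. Bedouhene, N. Challali, O. Mellah, P. Raynaud de Fitte, M. Smaali, Almost automorphy and various extensions for stochastic processes, arXiv:1412.5032.

\bibitem{lcl} Y. Li, Y. Cao, B. Li, Besicovitch pseudo almost periodic stochastic processes and their applications to delayed stochastic neural networks, arXiv:2611.33209.

\bibitem{lc} Y. Li, Y. Cao, Besicovitch-like pseudo almost automorphic stochastic processes: Theory and applications to semilinear SDEs, arXiv:2611.13775.

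\bibitem{cl} D. Cheban, Z. Liu, Periodic, quasi-periodic, almost periodic, almost automorphic, Birkhoff recurrent and Poisson stable solutions for stochastic differential equations, arXiv:1702.02718.

\bibitem{bc} S. Boyd, L. O. Chua, Fading memory and the problem of approximating nonlinear operators with Volterra series, IEEE Trans. Circuits Syst. 32 (1985) 1150--1161.

\bibitem{bie} A. Bielecki, Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires, Bull. Acad. Polon. Sci. Cl. III 4 (1956) 261--264.

\bibitem{ap} L. Amerio, G. Prouse, Almost-periodic functions and functional equations, Van Nostrand Reinhold, New York, (1971).

\bibitem{zak} M. Zakai, Some moment inequalities for stochastic integrals and for solutions of stochastic differential equations, Israel J. Math. 5 (1967) 170--176.

\bibitem{mao} X. Mao, Stochastic differential equations and applications, 2nd ed., Horwood, Chichester, (2007).

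\bibitem{kvn} B. O. Koopman, J. von Neumann, Dynamical systems of continuous spectra, Proc. Natl. Acad. Sci. USA 18 (1932) 255--263.

\end{thebibliography}
\end{document}
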